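# Coverage for free in activity preserving network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** Activity preserving graph simplification selects $k$ arcs so that many nodes can be reached from the sources of observed traces. Applied to a complete graph, it reconstructs an unobserved network. We ask how much coverage it obtains, and what it returns, when there is no network to find. For $n\ge4$ nodes and a budget of $2h(n-h)$ arcs, the answer is given by the complete bipartite graph with $h$ hubs. On every database, some graph of this form attains an explicit coverage. On uniformly random traces of any length, no symmetric arc set within the budget does better, and no directed one does better by more than a factor $(n+1)/(n-1)$. We also prove a stability theorem. If the random traces have length $\ell\ge3$, with $h=o(n)$ and $h\ell=O(n)$, then every asymptotically optimal directed solution agrees with a hub graph on almost all of its arcs.

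**Keywords** Information propagation · Network reconstruction · Null model · Extremal graph theory

## 1 Introduction

Bonchi et al. (2013) judge a set of arcs by its *coverage*: the number of observed activations that it connects to the source of their trace. No propagation model is needed. If the network is unknown, they maximize coverage over all possible arcs and take the result as a reconstruction. A trace is then a sequence of nodes. A node is covered when the selected arcs contain a path to it that starts at the first node and moves forward in the sequence.

To interpret such a score, one has to know how much of it comes for free. Suppose that every trace visits all $n$ nodes, and join one node $y$ to all the others in both directions. Once $y$ has appeared, every later node is covered. For a suitable $y$, these $2(n-1)$ arcs explain half of the activity, whatever the data are. With nine such *hubs*, fewer than $18n$ arcs explain 90%.

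This paper asks *how much coverage a budget guarantees on every database, and which graphs attain it*. Many designs compete with hubs, among them regular graphs, expanders and hierarchies of relays. One would expect the winner to depend on the length of the traces. We show that it does not.

Let $n\ge4$, $h\le n/2$ and $k_h=2h(n-h)$, and put

$$F_\ell(k_h)=\sum_{j=2}^{\ell}\left(1-\frac{\binom hj+\binom{n-h}j}{\binom nj}\right).$$

The results are the following.

- For any database of traces of length $\ell$, one can find in polynomial time a bidirected $K_{h,n-h}$ that covers on average at least $F_\ell(k_h)$ nodes per trace (Theorem 1).
- On a uniformly random trace, no symmetric set of $k_h$ arcs has larger expected coverage. For $\ell\ge3$ only $K_{h,n-h}$ attains the bound. One-way arcs gain at most a factor $(n+1)/(n-1)$ (Theorem 2).
- If $\ell\ge3$, $1\le h=o(n)$ and $h\ell=O(n)$, then the optimal directed reconstruction from sufficiently many random traces is, with high probability, a hub graph up to $o(k_h)$ arcs (Theorem 3 and Corollary 2).

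In the last setting the data treat all nodes alike, yet the objective reports a few nodes that influence, and are influenced by, almost everyone.

Section 2 discusses earlier work, and Sect. 3 defines the problem. The upper bound is proved in Sect. 4 and stability in Sect. 5. Section 6 lists open questions.

## 2 Related work

Gomez-Rodriguez et al. (2010) and Abrahao et al. (2013) infer networks from traces under a propagation model. Fyson et al. (2010) and Huang et al. (2017) take a combinatorial view and seek few edges that explain *all* activations. Bonchi et al. (2013) introduce the budgeted objective used here, prove that optimizing it is NP-hard, and give algorithms. To our knowledge, its value on structureless data has not been determined before.

Increasing paths under a random node order are studied on particular graphs as accessibility percolation (e.g., Martinsson 2015). Fang et al. (2023) and Agrawal et al. (2026) count the orders of a given graph in which every node is covered. Here the graph itself is optimized. In the related problem of reliability under node failures, most classes of sparse graphs contain no graph that is best for all failure rates (Goldschmidt et al. 1994).

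Two known arguments bound our quantity. The first is the random-order proof of the Caro–Wei inequality (Caro 1979; Wei 1981), which counts the nodes that precede all their neighbors. For $\ell=n$ and fixed $h$, it shows that asymptotically at least a fraction $1/(2h+1)$ stays uncovered. The correct fraction turns out to be $1/(h+1)$.

The second applies to symmetric arc sets with $\ell=3$. The task is then to maximize the number of induced three-node paths, and this case of Theorem 2 follows from a known double count (Liu et al. 2023, Sect. 4.1). For larger $\ell$, longer induced paths contribute, so their results on complete multipartite subgraphs do not apply directly.

We borrow three general tools: supporting lines of a piecewise linear bound, as in Bollobás (1976) and Liu et al. (2023); the sign-change criterion of Karlin and Novikoff (1963); and the rearrangement inequality of Lorentz (1953). The cases we need are proved below.

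## 3 Problem definition

**Traces and arcs.** The node set $N$ has size $n\ge4$, and $m=\lfloor n/2\rfloor$. A trace of length $\ell$ is a sequence of $\ell\ge2$ distinct nodes, the first of which is its source. We write $J=\ell-1$. A database $\Pi$ is a multiset of traces.

An arc set $H\subseteq N\times N$ has no loops. It is *symmetric* if it contains the reverse of each of its arcs. The out- and in-neighborhoods of $x$ are $N^+(x)$ and $N^-(x)$, with sizes $d_x^+$ and $d_x^-$.

**Definition 1** (COVERAGE) A non-source node of a trace is *covered* by $H$ if $H$ has a path to it from the source whose nodes form a subsequence of the trace. The total number of covered nodes over $\Pi$ is $C_\Pi(H)$. For a uniformly random trace of length $\ell$, the expected number is $\bar C(H)$, and the expected loss is $U(H)=J-\bar C(H)$.

The function $C_\Pi$ is the objective of Bonchi et al. for a complete underlying graph.

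**Problem 1** (GUARANTEED COVERAGE) Determine
$$g(n,\ell,k)=\min_\Pi\ \max_{|H|\le k}\ C_\Pi(H)/|\Pi|,$$
where $\Pi$ ranges over the nonempty databases of traces of length $\ell$.

**Definition 2** (HUB GRAPH) For $Y\subseteq N$ of size $h\le m$, the *hub graph* $H_Y$ consists of the $k_h$ arcs between $Y$ and $N\setminus Y$, in both directions.

### 3.1 Coverage of hub graphs

Put $L_h=\sum_{j=2}^\ell\big(\binom hj+\binom{n-h}j\big)/\binom nj$. Let $L(k)$, for $0\le k\le k_m$, interpolate linearly between the points $(k_h,L_h)$. Set $F_\ell(k)=J-L(k)$.

We use the following fact several times.

$(*)$ If a sequence $z$ is convex and $p<q$, then $z(p+1)+z(q-1)\le z(p)+z(q)$.

In particular, the mean of $z$ over an interval is at most the mean of its two end values. It also does not increase when the interval shrinks symmetrically.

**Lemma 1** *If $|Y|=h$, then $U(H_Y)=L_h$. The function $L$ is convex and strictly decreasing.*

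*Proof* For $j\ge2$, the $j$-th node is uncovered exactly when the first $j$ nodes lie on one side of the bipartition. This gives $L_h$. By Pascal's rule,
$$\frac{L_h-L_{h+1}}{k_{h+1}-k_h}=\sum_{j=2}^\ell\frac1{2\binom nj}\cdot\frac1{n-2h-1}\sum_{i=h}^{n-2-h}\binom i{j-2}.$$
This is positive, and by $(*)$ it is nonincreasing in $h$. □

**Theorem 1** *For every database $\Pi$ and every $h\le m$, one can find in polynomial time a set $Y$ of $h$ nodes with $C_\Pi(H_Y)\ge\sum_{\phi\in\Pi}F_{|\phi|}(k_h)$.*

*Proof* By the first observation in the proof of Lemma 1, the sum is the expectation of $C_\Pi(H_Y)$ for a uniformly random $Y$ of size $h$. Assign the nodes to the two sides one at a time, never decreasing the conditional expectation. That expectation is a sum of ratios of binomial coefficients and can be computed in polynomial time. □

## 4 Optimality of hub graphs

We first bound the loss of one source–target pair by looking only at the first and last arcs of a path. We then prove an inequality for pairs of degrees. A rearrangement argument connects the two.

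For $\ell=2$ we have $\bar C(H)=|H|/(n(n-1))=F_2(|H|)$, so assume $\ell\ge3$ from now on.

### 4.1 Basic definitions

Condition on the source. For $0\le d\le n-2$, let $u(d)$ be the probability that a given non-source node appears in the trace and is preceded by none of $d$ other given non-source nodes:
$$u(d)=\frac1{n-1}\sum_{j=0}^{J-1}\binom{n-2-d}{j}\Big/\binom{n-2}j .$$
Let $w(d)=u(d)-u(d+1)$ for $d\le n-3$, and let $w(n-2)=w(n-3)$. By Pascal's rule, $w$ is positive, nonincreasing and convex. Define
$$\kappa(d)=\tfrac12\big(w(d-1)+w(d)\big)\quad(1\le d\le n-2),\qquad q(d,c)=u(d)+(d-c)\kappa(d),$$
with $\kappa(0)=\kappa(n-1)=0$. Then $\kappa$ is nonincreasing on $1,\dots,n-1$.

Let $P(D)$ be the probability that at least one of $D$ given non-source nodes appears. Then $P(0)=0$ and $P(D)=D\,u(D-1)$. The differences
$$\delta_i=P(i+1)-P(i)=\binom{n-2-i}{J-1}\Big/\binom{n-1}J$$
are nonincreasing and convex. We write $P[a,b]$ for the mean of $\delta_a,\dots,\delta_{b-1}$.

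Finally, let
$$f(d)=(n-1-d)\,u(d)=\sum_{j=1}^J\binom{n-1-d}j\Big/\binom{n-1}j,\qquad f(n-1)=0.$$
This sequence is decreasing and strictly convex, and
$$nL_h=(n-h)f(h)+hf(n-h).\tag{1}$$
Here and below, terms with coefficient zero are omitted.

### 4.2 One source and one target

Call $(s,v)$ a *missing pair* if $s\ne v$ and $(s,v)\notin H$. Let $p(s,v)$ be the probability, given source $s$, that $v$ appears and is uncovered. Then $nU(H)$ is the sum of $p(s,v)$ over the missing pairs.

**Lemma 2** *If $(s,v)$ is a missing pair and $c=|N^+(s)\cap N^-(v)|$, then*
$$p(s,v)\ge\tfrac12\big(q(d_s^+,c)+q(d_v^-,c)\big).$$

*Proof* Let $X=N^+(s)$ and $Y=N^-(v)$. Neither set contains $s$ or $v$. If $v$ is covered, then before $v$ there is a node of $X$ that equals or precedes a node of $Y$. We bound the probability that $v$ appears and this condition fails. Reversing the part of the trace between $s$ and $v$ exchanges the roles of $X$ and $Y$. So we may assume $a=|X|\le b=|Y|$.

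With probability $u(a)$, the node $v$ appears and no node of $X$ precedes it. For $x\in X\setminus Y$, let $E_x$ be the event that $v$ appears, $x$ is the first node of $X$ and precedes $v$, and no node of $Y$ lies between $x$ and $v$. These $1+a-c$ events are disjoint, and the condition fails on each of them.

If $c=a$, the lemma follows from
$$u(a)-u(b)\ge(b-a)\kappa(b).\tag{2}$$
So let $c<a$, which implies $1\le a\le b\le n-3$.

Fix the positions of $x$ and $v$, and fill the positions between them first. The probability that these avoid $Y$ depends on $Y$ only through $b$. Given that they do, at most $a-1$ nodes of $X\setminus\{x\}$ remain to be kept out of the positions before $x$. Exactly $a-1$ remain if $X\setminus\{x\}\subseteq Y$. Hence $\Pr[E_x]$ is smallest in this nested case.

In the nested case, $E_x$ says that $v$ appears, no node of $X\setminus\{x\}$ precedes it, and $x$ is the last node of $Y\cup\{x\}$ before it. By symmetry among the $b-a+2$ candidates for this last node, we obtain
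$$p(s,v)\ge u(a)+(a-c)\,\frac{u(a-1)-u(b+1)}{b-a+2}.\tag{3}$$

Both (3) and the claimed bound are affine in $c$, and (2) compares them at $c=a$. It remains to compare them at $c=0$. We use the identity
$$a\,\frac{u(a-1)-u(b+1)}{b-a+2}=u(b+1)-P[a,b+2]$$
and its special case $d\kappa(d)=u(d+1)-P[d,d+2]$. The required inequality becomes
$$\big(w(a)-w(b)\big)+\big(P[a,a+2]+P[b,b+2]-2P[a,b+2]\big)\ge0.$$
For $b=a$ both brackets vanish. For $b\ge a+2$ both are nonnegative, the second by $(*)$. For $b=a+1$ the second equals $-\frac16(\delta_a-2\delta_{a+1}+\delta_{a+2})$. The first outweighs it, because
$$\delta_a-2\delta_{a+1}+\delta_{a+2}=3\big(w(a)-w(a+1)\big)-a\big(w(a-1)-2w(a)+w(a+1)\big)$$
and $w$ is convex. □

### 4.3 Pairs of degrees

Write $e_i=i(n-i)/n$ and $X_i=(i+1)(n-i+1)/(n+1)$. The next lemma is the calculation needed for $\ell=n$. Lemma 4 transfers it to all other lengths.

**Lemma 3** *Let $1\le a\le b$ be integers with $\sigma=a+b<n$, and let $e=ab/\sigma$. There are $0\le i<a$ and $\theta\in(0,1]$ with $e=(1-\theta)e_i+\theta e_{i+1}$, and*
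$$\frac{\sigma+1}{(a+1)(b+1)}\ge\frac{1-\theta}{X_i}+\frac\theta{X_{i+1}}.$$
*The inequality is strict if $a\ge2$.*

*Proof* We have $0=e_0<\dots<e_a$ and $e_a-e=a^2(n-\sigma)/(n\sigma)>0$. This gives $i$ and $\theta$.

Multiply the inequality by $(1-\theta)X_i+\theta X_{i+1}=1+en/(n+1)$ and subtract $1$. It becomes
$$\frac{e(n-\sigma)}{(n+1)(a+1)(b+1)}\ge\frac{n^2(e-e_i)(e_{i+1}-e)}{(i+1)(i+2)(n-i)(n-i+1)}.$$
Equivalently,
$$AB\,(e_a-e)\ge(e-e_i)(e_{i+1}-e),\tag{4}$$
where
$$A=\frac b{b+1}\cdot\frac{(i+1)(i+2)}{a(a+1)},\qquad B=\Big(1-\frac in\Big)\Big(1-\frac i{n+1}\Big)\ge1-\frac{2i}n .$$

Suppose first that $i=a-1$. Then $AB\ge1-\frac1{b+1}-\frac{2(a-1)}n$ and $e-e_i=1-\frac{a^2}\sigma+\frac{(a-1)^2}n$. Since $n\ge\sigma+1$,
$$AB-(e-e_i)\ge\frac{a^2}\sigma-\frac{a^2-1}{\sigma+1}-\frac1{b+1}=\frac{ab(a-1)}{\sigma(\sigma+1)(b+1)}.$$
This proves (4), strictly when $a\ge2$.

Now suppose that $r=a-i-1\ge1$. From $i+1>e_{i+1}\ge e\ge a/2$ we get $i+1\ge(a+1)/2$. Hence $a\ge3$ and $A>1/4$. If $r=1$, then moreover $A\ge a(a-1)/(a+1)^2\ge3/8$.

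Let $\Delta=e_{i+1}-e_i=(n-2i-1)/n$ and $t=1-\theta$. Then $B\ge\Delta$. Since $2a<n$, we also have $e_a-e_{i+1}=r(n-a-i-1)/n\ge r\Delta/2$. So (4) holds strictly if $A(r/2+t)>t(1-t)$. For $r=1$ this follows from $t^2-\frac58t+\frac3{16}>0$, and for $r\ge2$ from $t^2-\frac34t+\frac14>0$. □

Fix one linear piece of $L$ and write it as $\gamma-\lambda k/n$. By Lemma 1,
$$L_i\ge\gamma-2\lambda e_i\qquad(0\le i\le m).\tag{5}$$
Put $\psi(d)=f(d)+\lambda d-\gamma$. Then $\psi(0)\ge0$.

**Lemma 4** *For $1\le a\le b\le n-1$,*
$$Z(a,b):=\frac{\psi(a)}a+\frac{\psi(b)}b+(n-a-b)_+\big(\kappa(a)+\kappa(b)\big)\ge0,$$
*and the inequality is strict unless $a+b=n$.*

*Proof* Let $\sigma=a+b$.

**Case $\sigma=n$.** By (1) and (5), $abZ(a,b)=n(L_a+2\lambda e_a-\gamma)\ge0$.

**Case $\sigma>n$.** Let $\gamma_d-\mu_dx$ be the line that agrees with $f$ at $x=d$ and $x=d+1$. By convexity, $\gamma_d$ is nonincreasing in $d$. By (1) and strict convexity, $L_i\ge\gamma_m-2\mu_me_i$, with equality for $i=m$ and strict inequality for $i<m$.

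Thus $\lambda>\mu_m$ for the last piece of $L$, and hence for every piece. Evaluating our piece at its right endpoint gives $\gamma>\gamma_m$. For $m\le d\le n-2$ it follows that
$$\frac{\psi(d+1)}{d+1}-\frac{\psi(d)}d=\frac{\gamma-\gamma_d}{d(d+1)}>0.$$
So $Z(a,b)>Z(a,n-a)\ge0$ if $a\le m$, and $Z(a,b)>Z(m,n-m)\ge0$ otherwise.

**Case $\sigma<n$.** Take $e,i,\theta$ from Lemma 3. For a sequence $z$ on $0,\dots,n-2$, let
$$K(z)=\frac{z(a)-z(b)}{b-a}\ \text{ if }a<b,\qquad K(z)=\frac{z(a-1)-z(a+1)}2\ \text{ if }a=b.$$
Then
$$\kappa(a)+\kappa(b)\ge2K(u).\tag{6}$$
This is an equality for $a=b$. For $a<b$ it follows from $(*)$, which gives $2K(u)\le w(a)+w(b-1)\le w(a-1)+w(b)$.

Define the linear functionals
$$\Lambda_j(z)=\frac{(n-j)(n-j-1)z(j)+j(j-1)z(n-j)}n,$$
$$\Omega(z)=\frac{b(n-1-a)z(a)+a(n-1-b)z(b)+2ab(n-\sigma)K(z)}\sigma-(1-\theta)\Lambda_i(z)-\theta\Lambda_{i+1}(z).$$
Since $\Lambda_j(u)=L_j$, inequalities (5) and (6) give $eZ(a,b)\ge\Omega(u)$. We use three properties of $\Omega$.

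1. It vanishes on constants. Indeed, at $z=1$ the fraction in $\Omega$ equals $n-1-2e$, and $\Lambda_j(1)=n-1-2e_j$.
2. For $z_0(d)=1/(d+1)$ we have $\Omega(z_0)\ge0$, strictly if $a\ge2$ or $a=b$. Indeed, $\Lambda_j(z_0)=(n+2)/X_j-3$. The fraction equals $\frac{(n+2)(\sigma+1)}{(a+1)(b+1)}-3$ if $a<b$, and exceeds this value if $a=b$. Now apply Lemma 3.
3. Let $(d_1,d_2)$ be $(a,b)$ if $a<b$, and $(a-1,a)$ if $a=b$. Only $z(d_1)$ and $z(d_2)$ can have positive coefficients in $\Omega$. The coefficients strictly between them vanish, because $i+1\le a$ and $n-i-1>b$.

Let $\alpha D+\beta$ agree with $P(D)$ at $D=d_1+1$ and $D=d_2+1$. Since $P$ is concave, $u\le\alpha+\beta z_0$ outside the open interval $(d_1,d_2)$, with equality at its ends. Also $\beta>0$, since $u$ is strictly decreasing. The three properties give
$$\Omega(u)\ge\Omega(\alpha+\beta z_0)=\beta\,\Omega(z_0)\ge0.\tag{7}$$

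Strictness remains to be checked when $a=1<b$. Then $i=0$ and $\theta<1$, so $z(0)$ has a negative coefficient. If $\ell<n$, then $\delta_1>\delta_2\ge\alpha$. Hence $u(0)<\alpha+\beta$, and the first inequality in (7) is strict. If $\ell=n$, then $w(0)-w(1)=\frac13>w(b-1)-w(b)$, so (6) is strict. □

### 4.4 The upper bound

**Theorem 2** *Let $n\ge4$, $3\le\ell\le n$ and $|H|\le k\le\lfloor n^2/2\rfloor$.*

*(a) If $H$ is symmetric, then $\bar C(H)\le F_\ell(k)$. Equality holds exactly when $H$ is a hub graph with $k$ arcs.*

*(b) For arbitrary $H$,*
$$\bar C(H)\le\frac{n+1}{n-1}\,F_\ell(k)\qquad\text{and}\qquad\ell-\bar C(H)\ge\frac n{n+1}\big(\ell-F_\ell(k)\big).$$

*Proof* Since $F_\ell$ is strictly increasing, we may assume $k=|H|$. Use a piece of $L$ that contains $k$.

**Counting.** For an arc $(s,x)$, let $t^+(s,x)$ count the nodes other than $s$ outside $N^+(s)\cup N^+(x)$. Let $t^-(s,x)$ count the nodes other than $x$ outside $N^-(s)\cup N^-(x)$. Put
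$$\bar f=\frac1{2n}\sum_x\big(f(d_x^+)+f(d_x^-)\big),\qquad S=\sum_{(s,x)\in H}\big(\kappa(d_s^+)t^+(s,x)+\kappa(d_x^-)t^-(s,x)\big).$$
In Lemma 2, $d_s^+-c$ counts the arcs $(s,x)$ with $(x,v)\notin H$, and $d_v^--c$ has the analogous meaning. Summing the lemma over the missing pairs therefore gives
$$U(H)\ge\bar f+S/(2n).\tag{8}$$

We have $t^\pm(s,x)\ge(n-d_s^\pm-d_x^\pm)_+-1$, and the $-1$ can be dropped if $(x,s)\in H$. With $\Gamma(a,b)=\kappa(a)(n-a-b)_+$, this gives
$$S\ge\sum_{(s,x)\in H}\big(\Gamma(d_s^+,d_x^+)+\Gamma(d_x^-,d_s^-)\big)-2nE.\tag{9}$$
Here $E=0$ if $H$ is symmetric, and otherwise $E=\frac1{2n}\sum_x\big(d_x^+\kappa(d_x^+)+d_x^-\kappa(d_x^-)\big)$.

**Rearranging.** To the first arguments in (9), a node $x$ contributes $d_x^+$ copies of $d_x^+$ and $d_x^-$ copies of $d_x^-$. Sort all the first arguments as $a_1\le\dots\le a_{2k}$.

To the second arguments, $x$ contributes the same two values with the multiplicities exchanged. Raising some copies of the smaller value to the larger one makes the two multisets equal. This does not increase the sum, because $\Gamma$ is nonincreasing in its second argument.

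Next, $\Gamma(a,b)-\Gamma(a,b+1)=\kappa(a)\mathbf 1[a+b<n]$ is nonincreasing in $a\ge1$. So for $a\le a'$ and $b\le b'$,
$$\Gamma(a,b)+\Gamma(a',b')\ge\Gamma(a,b')+\Gamma(a',b).$$
The sum is therefore smallest when the two lists are oppositely ordered:
$$S+2nE\ge\sum_{j=1}^{2k}\Gamma(a_j,a_{2k+1-j}).\tag{10}$$
Since $\psi(0)\ge0$, we also have
$$2n\big(\bar f-L(k)\big)=\sum_x\big(\psi(d_x^+)+\psi(d_x^-)\big)\ge\sum_{j=1}^{2k}\frac{\psi(a_j)}{a_j}.$$
Together with (8), (10) and Lemma 4, this yields
$$2n\big(U(H)-L(k)+E\big)\ge\sum_{j=1}^kZ(a_j,a_{2k+1-j})\ge0.\tag{11}$$

**Part (a).** The bound is (11) with $E=0$, and hub graphs attain it. Conversely, equality forces $a_j+a_{2k+1-j}=n$ for all $j$. It also forces equality in (10), so $S=0$. Thus every node is adjacent to an end of every edge, which means that $H$ is complete multipartite. Moreover,
$$\sum_{(s,x)\in H}(d_s^++d_x^+)=\sum_ja_j=nk.$$
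With three or more parts, every term on the left would exceed $n$. Hence $H$ is a hub graph.

**Part (b).** Let $1\le d\le n-2$. Then $d\kappa(d)\le d\,w(d-1)$. This is at most $u(0)-u(d)$ by convexity, and at most $u(d)$ because $P(d)\le P(d+1)$. Using $u(0)=J/(n-1)$ and $nu(d)=f(d)+P(d+1)$, we get
$$d\kappa(d)\le\min\Big\{\frac{J-f(d)}{n-1},\ \frac{f(d)+1}n\Big\}.$$
This also holds for $d=0$ and $d=n-1$.

The second bound and (8) give $E\le(U(H)+1)/n$. With (11), this proves the second inequality of (b).

For the first inequality, extend $\rho=J-f$ linearly between integers. It is concave and increasing, with $\rho(0)=0$. By (1), $F_\ell(k_h)\ge\rho(h)$. Since $k_h\le2hn$, interpolation gives $F_\ell(k)\ge\rho(k/2n)\ge\rho(k/n)/2$. By Jensen's inequality,
$$E\le\frac{\rho(k/n)}{n-1}\le\frac{2F_\ell(k)}{n-1},$$
and (11) completes the proof. □

Symmetry cannot be dropped from (a). For $n=\ell=4$, the arcs $(1,3),(2,3),(3,4),(4,1),(4,2)$ have expected coverage $2$, whereas $F_4(5)=15/8$.

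**Corollary 1** *For $2\le\ell\le n$ and $h\le m$,*
$$F_\ell(k_h)\le g(n,\ell,k_h)\le\frac{n+1}{n-1}\,F_\ell(k_h).$$
*If only symmetric arc sets are allowed, the value is exactly $F_\ell(k_h)$.*

*Proof* The lower bound is Theorem 1. For the upper bounds, apply Theorem 2, or the remark on $\ell=2$, to the database that contains each sequence of length $\ell$ once. □

The same graph serves every $\ell$, so the upper bounds also add up over random traces of mixed lengths. For $\ell=n$ we have $u=z_0$, and hence
$$L_h=\frac{(n+1)(n+2)}{(h+1)(n-h+1)}-3.$$
For fixed $h$, the guaranteed fraction of covered nodes therefore tends to $h/(h+1)$.

## 5 Reconstruction from random traces

We now show that hubs are forced in directed solutions too. In this section $n\to\infty$, and we assume
$$3\le\ell\le n,\qquad1\le h=o(n),\qquad h\ell=O(n).\tag{12}$$
Implicit constants may depend on the one in (12). Put $\tau=\ell/n$ and $T(x)=u(h)-\kappa(h)(x-h)$. Extend $u$ linearly between integers. By convexity, $T\le u$.

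**Lemma 5** *We have $\kappa(h)=\Theta(\tau^2)$. There is a constant $\eta>0$ such that, for large $n$ and all $0\le c\le d\le n-2$,*
$$q(d,c)\ge T\big(\tfrac{d+c}2\big)+\eta\,\kappa(h)(d-c).$$

*Proof* Let $R(D)$ be the probability that at least two of $D$ given non-source nodes appear. For $d\le n-3$, $w(d)$ is the probability that two specified nodes appear as the first and second among $d+2$ given ones. Hence
$$w(d)=\frac{R(d+2)}{(d+1)(d+2)}.$$
Let $W$ count the pairs that appear among $D$ given nodes. Then $\mathbb EW=\binom D2R(2)$ with $R(2)=\Theta(\tau^2)$, and $\mathbb EW^2\le(1+D\tau)^2\,\mathbb EW$. The first and second moment bounds give $R(D)=\Theta(D^2\tau^2)$ for $2\le D=O(1/\tau)$. In particular, $\kappa(h)=\Theta(\tau^2)$.

The claimed inequality is affine in $c$ and holds at $c=d$. So let $c=0$ and $d\ge1$, and take $\eta\le1/4$. If $d\ge4(h+u(h)/\kappa(h))$, the right side is nonpositive. Since $u(h)\le\tau$, we may thus assume $d=O(1/\tau)$. It then suffices to show that $q(d,0)-u(d/2)=\Omega(d\tau^2)$.

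As $R$ is nondecreasing, $d\kappa(d)\ge R(d+1)/(d+2)$. Also $u(d/2)-u(d)=\int_{d/2}^dw(\lfloor t\rfloor)\,dt$, and telescoping gives
$$\int_{d/2}^d\frac{dt}{(\lfloor t\rfloor+1)(\lfloor t\rfloor+2)}\le\frac1{d+3}.$$
Therefore
$$q(d,0)-u(d/2)\ge\frac{R(d+1)}{(d+2)(d+3)}+\int_{d/2}^d\frac{R(d+1)-R(\lfloor t\rfloor+2)}{(\lfloor t\rfloor+1)(\lfloor t\rfloor+2)}\,dt.$$
The first term is $\Omega(\tau^2)$ and the integrand is nonnegative. This suffices if $d<100$ or $\tau>1/16$, since $d$ is then bounded.

Otherwise, for integers $D$ with $3d/4+2\le D\le7d/8$,
$$R(D+1)-R(D)=D\,R(2)\prod_{j=0}^{J-3}\Big(1-\frac{D-1}{n-3-j}\Big)=\Omega(d\tau^2),$$
because each subtracted fraction is at most $14/15$ and their sum is $O(1)$. The integrand is thus $\Omega(\tau^2)$ on $[d/2,3d/4]$, as required. □

**Theorem 3** *Assume (12). If $|H|\le k_h$ and $\bar C(H)\ge(1-o(1))F_\ell(k_h)$, then $|H\,\triangle\,H_Y|=o(k_h)$ for some set $Y$ of $h$ nodes.*

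*Proof* Let $k=|H|$, and let $Q$ be the sum of $|N^+(s)\triangle N^-(v)|$ over the missing pairs. With $c$ as in Lemma 2, summing over the missing pairs gives
$$\sum(d_s^++d_v^-+2c)\le\sum_x\big(d_x^+(n-1-d_x^+)+d_x^-(n-1-d_x^-)+2d_x^+d_x^-\big)\le2(n-1)k.$$
There are $n(n-1)-k$ missing pairs, and (1) gives $nL_h\le(n(n-1)-k)\,u(h)$. Lemmas 2 and 5 now imply
$$n\big(U(H)-L_h\big)\ge\kappa(h)\Big((n-1)\big(hn-\tfrac k2\big)-hk+\tfrac\eta2Q\Big).$$
A hub graph covers nothing unless a hub appears, so $F_\ell(k_h)\le h\ell^2/n$. The left side is therefore at most $o(hn^2\tau^2)$. Since $k\le2hn$ and $hk=o(hn^2)$, we conclude that
$$k=(2-o(1))hn,\qquad Q=o(hn^2).$$

Let $\varepsilon=(h/n)^{1/4}$, and let $V$ be the set of nodes with $d_x^++d_x^-\le\varepsilon n$. At most $4h/\varepsilon=o(n)$ nodes lie outside $V$, and they span $o(hn)$ arcs. The pairs in $V\times V$ that are not missing contribute at most $2\varepsilon nk+2k$ to the sum below. Hence
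$$\sum_{s,v\in V}|N^+(s)\triangle N^-(v)|=o(hn^2).$$
By averaging, some set $Y=N^-(v_0)$ satisfies $\sum_{s\in V}|N^+(s)\triangle Y|=o(hn)$. In particular, $|Y|=O(h)$. The triangle inequality, averaged over $s\in V$, gives $\sum_{v\in V}|N^-(v)\triangle Y|=o(hn)$.

So $H$ differs in $o(hn)$ pairs from $(V\times Y)\cup(Y\times V)$, and hence from $H_Y$. Counting arcs gives $|Y|=(1+o(1))h$. Adjusting $Y$ to size $h$ changes a further $o(hn)$ arcs. □

**Corollary 2** *Assume (12), and let $\Pi$ consist of $t=\omega\big(n^3\log n/(h\ell^2)\big)$ independent uniformly random traces of length $\ell$. With probability tending to one, every maximizer of $C_\Pi$ with budget $k_h$ differs from a hub graph with $h$ hubs in $o(k_h)$ arcs.*

*Proof* There are at most $n^{2k_h}$ feasible arc sets. By Hoeffding's inequality, with probability at least $1-2n^{-2k_h}$ all of them satisfy
$$|C_\Pi(H)/t-\bar C(H)|\le\ell\sqrt{2k_h\ln n/t}=o(h\ell^2/n).$$
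On the other hand, $F_\ell(k_h)\ge J-f(h)\ge(n-1)h\kappa(h)=\Omega(h\ell^2/n)$. A maximizer does at least as well on $\Pi$ as a hub graph, so it satisfies the hypothesis of Theorem 3. □

For traces through all nodes and fixed $h$, any $\omega(n\log n)$ random traces suffice.

## 6 Conclusions

We determined the coverage that $2h(n-h)$ arcs guarantee in model-free network reconstruction, for every trace length. The value is exact for symmetric solutions and holds within a factor $(n+1)/(n-1)$ for directed ones. It gives a baseline that depends only on $n$, the budget and the trace lengths. Reaching this baseline is no evidence of a network, because it can be reached on every database. Under (12), hubs in the output are not by themselves evidence of influential nodes.

Three questions remain open. For large $n$, can the factor in Corollary 1 be removed? What is the exact value between consecutive budgets $k_h$, where Theorem 2 gives only an upper bound? Finally, which graphs are optimal when the null model preserves the frequencies of the individual nodes?
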